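# A Short Proof of the Space-agnostic Bounds for Canonical Angles in Randomized Subspace Approximations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The randomized singular value decomposition (SVD) approximates the leading singular subspaces of a matrix from a Gaussian sketch. Dong, Martinsson, and Nakatsukasa bounded each resulting canonical angle from above and below in terms of the spectrum alone. We give a short, self-contained proof of their theorem. In place of a covariance concentration theorem for the tail of the sketch, we use one scalar: the distance from a Gaussian vector to the span of independent copies. Its upper tail follows from the volume of an ellipsoid. The proof gives explicit constants and shows that the upper bounds need no assumption on the spectrum. It also bypasses a step of the original argument that can fail under the stated hypotheses, and it identifies the effective rank that the lower bound for right singular subspaces requires.

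## 1. Introduction

Many computations with a large matrix need its leading singular subspaces. The randomized SVD [6] approximates them by applying the matrix to $l$ Gaussian vectors and performing $q$ power iterations. For a target rank $k<l$, the error is measured by the $k$ canonical angles between the true and the computed subspace.

Let the matrix have singular values $\sigma_1\ge\dots\ge\sigma_r>0$. Write $p=2q+1$ for the left singular subspace and $p=2q+2$ for the right one, and define the mass and the effective rank of the tail by

$$
\tau_p=\sum_{j=k+1}^r\sigma_j^{2p},\qquad \eta_p=\frac{\tau_p^2}{\sum_{j=k+1}^r\sigma_j^{4p}} .
$$

The main theorem of Dong, Martinsson, and Nakatsukasa [4, Thm. 3.1] assumes that $l/k$ and $\eta/l$ exceed sufficiently large constants, where $\eta=\eta_{2q+1}$. It states that, with probability at least $1-e^{-\Theta(k)}-e^{-\Theta(l)}$, the $i$-th smallest angle $\theta_{i,p}$ satisfies

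$$
\left(1+\frac{1+\epsilon_1}{1-\epsilon_2}\cdot\frac{l\,\sigma_i^{2p}}{\tau_p}\right)^{-\frac12}
\le\sin\theta_{i,p}\le
\left(1+\frac{1-\epsilon_1}{1+\epsilon_2}\cdot\frac{l\,\sigma_i^{2p}}{\tau_p}\right)^{-\frac12}
\tag{1.1}
$$

for all $i\le k$, with $\epsilon_1=\Theta(\sqrt{k/l})$ and $\epsilon_2=\Theta(\sqrt{l/\eta})$. The bounds are called *space-agnostic* because the singular vectors do not appear in them.

### 1.1. Our Contributions

**A proof from scalar estimates.** The proof in [4] approximates the $l\times l$ Gram matrix of the tail of the sketch by a multiple of the identity. We use the $l-k$ oversampling columns as a subspace to project away. What remains of the tail in a fixed direction is the squared distance $Z$ from one Gaussian vector to the span of $l-k$ others. After normalization,

$$
\mathbb E\,Z^{(l-k+1)/2}\le 1
$$

for every spectrum, by polar coordinates and Hadamard's inequality. The other probabilistic ingredients are the chi-square Chernoff bound and the volume ratio of two balls. All three are proved in Appendix A. We need no matrix concentration theorem, net, subexponential Bernstein inequality, or Woodbury identity.

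**Weaker hypotheses and explicit constants.** Both upper bounds in (1.1) hold with $\epsilon_2=0$ and no condition on $\eta$. The lower bounds hold once $\eta_p>16\,l$. Throughout, $l>196\,k$ suffices.

**Two corrections.** The Gram matrix approximation in [4] can fail under the hypotheses of that theorem (Example 4.1), so our proof also closes a gap. In addition, the lower bound for the right subspace must be read with $\eta_{2q+2}$ in place of $\eta_{2q+1}$. This is the reading produced by the change of exponents that ends the proof in [4], and the bound is false otherwise (Example 4.2). The other three bounds hold as printed.

### 1.2. Related Work

Halko, Martinsson, and Tropp [6] analyze the residual of the randomized SVD, and Saibaba [9] bounds the canonical angles through the ratios $\sigma_{k+1}/\sigma_i$. The only earlier argument for (1.1) that we know is that of [4], whose result also appears in [3]. More recently, Wang and Townsend [12] found the exact distribution of the largest angle using hypergeometric functions of matrix argument. Their resulting upper bounds allow any oversampling, but do not give the matching estimates (1.1) for every angle.

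Our ingredients have clear precedents. The rotation and block elimination in Step 1 below were used by Witten and Candès [13, §2.3] for worst-case residuals; see also Epperly and Webber [5]. Reading tangents off a block basis is classical [14]. Rudelson and Vershynin [8, Thm. 4.2] estimate the distance from an anisotropic random vector to the span of independent copies, and our lower tail starts from the same conditioning. Their upper tail covers subgaussian vectors, but uses spectral truncation and random matrix estimates and loses a factor that (1.1) cannot afford. Ours combines the polar volume formula with Markov's inequality, a device familiar from Szarek's volume ratio argument [10]. Lemma A.2 is an averaged form of the usual net bound [11, §4.4], in the spirit of Dixon's random test vectors [2]. Lemma A.1 is standard, and sharper constants are in [7].

Section 2 fixes the setting, and Section 3 states and proves the theorem. Section 4 contains the two examples, which the proof does not use. Section 5 discusses limitations.

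## 2. Problem Setup

### 2.1. Notation

We work over $\mathbb F=\mathbb R$ or $\mathbb C$, with $\beta=1$ or $2$, respectively. A *standard Gaussian* matrix over $\mathbb F$ has independent centered Gaussian entries with $\mathbb E|g|^2=1$, circularly symmetric when $\mathbb F=\mathbb C$. Its law is invariant under unitary maps over $\mathbb F$ on either side.

The matrix $A\in\mathbb F^{m\times n}$ has rank $r$ and reduced SVD $A=U\Sigma V^*$. The first $k$ columns of $U$ and $V$ form $U_k$ and $V_k$. We write $[k]=\{1,\dots,k\}$, $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\preceq$ for the positive semidefinite order.

### 2.2. Randomized SVD and Power Iterations

The algorithm draws a standard Gaussian $\Omega\in\mathbb F^{n\times l}$ and computes an orthonormal basis $Q_X$ of the range of $X=(AA^*)^qA\Omega$. It returns the reduced SVD $Q_XQ_X^*A=\widehat U_l\widehat\Sigma_l\widehat V_l^*$. The scaling of $\Omega$ does not affect the output.

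The columns of $\widehat U_l$ and $\widehat V_l$ span the ranges of $X$ and $A^*X$. With the standard Gaussian matrix $G=V^*\Omega\in\mathbb F^{r\times l}$, this reads

$$
\operatorname{Range}(\widehat U_l)=\operatorname{Range}(U\Sigma^{2q+1}G),\qquad
\operatorname{Range}(\widehat V_l)=\operatorname{Range}(V\Sigma^{2q+2}G).
\tag{2.1}
$$

### 2.3. Canonical Angles

If $Q_1$ and $Q_2$ are orthonormal bases of subspaces of dimensions $k\le l$, the cosines of the canonical angles $\angle_1\le\dots\le\angle_k$ are the singular values of $Q_1^*Q_2$ [1]. We set

$$
\theta_{i,2q+1}=\angle_i(U_k,\widehat U_l),\qquad \theta_{i,2q+2}=\angle_i(V_k,\widehat V_l).
$$

Since $U$ and $V$ are isometries, (2.1) shows that the $\theta_{i,p}$ are the angles between $\operatorname{span}(e_1,\dots,e_k)$ and $\operatorname{Range}(\Sigma^pG)$ in $\mathbb F^r$.

## 3. Space-agnostic Bounds from a Single Distance

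A few dominant directions can make the tail of the sketch badly conditioned. They do little harm to the angles, because the oversampling columns absorb them. Accordingly, the effective rank enters only the lower bound.

**Theorem 3.1.** *Let $k\ge1$, $196\,k<l<r$, and $q\ge0$. Put $\epsilon_1=14\sqrt{k/l}$ and $\epsilon_{2,p}=4\sqrt{l/\eta_p}$. With probability at least $1-e^{-k}$, for both $p\in\{2q+1,2q+2\}$ and all $i\in[k]$,*

$$
\sin\theta_{i,p}\le\left(1+(1-\epsilon_1)\,\frac{l\,\sigma_i^{2p}}{\tau_p}\right)^{-\frac12},
\tag{3.1}
$$

*and, if $\epsilon_{2,p}<1$,*

$$
\sin\theta_{i,p}\ge\left(1+\frac{1+\epsilon_1}{1-\epsilon_{2,p}}\cdot\frac{l\,\sigma_i^{2p}}{\tau_p}\right)^{-\frac12}.
\tag{3.2}
$$

Inequality (3.1) implies both upper bounds in (1.1) for every $\epsilon_2\ge0$. Inequality (3.2) gives the left lower bound as printed and the right lower bound with its own effective rank.

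*Proof.* Fix $p$, and put $\epsilon=\sqrt{k/l}<1/14$ and $\rho=\sqrt{l/\eta_p}$. Write $\tau_p^{-1/2}\Sigma^p=\operatorname{diag}(D,W^{1/2})$ with $D$ of size $k\times k$. Then $\operatorname{tr}W=1$ and $\|W\|_F=\eta_p^{-1/2}$.

**Step 1: projecting away the oversampling columns.** Almost surely, an LQ factorization of the first $k$ rows of $G$ gives a unitary $Q$ and an invertible $L\in\mathbb F^{k\times k}$ with

$$
GQ=\begin{bmatrix}L&0\\H_1&H_2\end{bmatrix}.
$$

Since $Q$ depends only on those rows, $[H_1,H_2]$ is standard Gaussian. Let $P$ be the orthogonal projector onto $\operatorname{Range}(W^{1/2}H_2)$, and let $F=(I-P)W^{1/2}H_1$. Column operations give

$$
\operatorname{Range}(\Sigma^pG)=\operatorname{Range}\begin{bmatrix}I_k&0\\T&W^{1/2}H_2\end{bmatrix},
\qquad T=FL^{-1}D^{-1}.
$$

The second block column is orthogonal to the first and to $e_1,\dots,e_k$, so it does not affect the angles. Orthonormalizing the first block column shows that the cosines are the singular values of $(I+T^*T)^{-1/2}$. Hence $\tan^2\theta_{i,p}$ is the $i$-th smallest eigenvalue of $T^*T$. The $i$-th smallest eigenvalue of $D^{-2}$ is $\tau_p/\sigma_i^{2p}$, so the min-max principle gives

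$$
\frac{\lambda_{\min}(F^*F)}{\lambda_{\max}(LL^*)}
\le\frac{\sigma_i^{2p}}{\tau_p}\tan^2\theta_{i,p}\le
\frac{\lambda_{\max}(F^*F)}{\lambda_{\min}(LL^*)}.
\tag{3.3}
$$

**Step 2: the head.** For a fixed unit vector $x$, the number $x^*LL^*x$ is the squared norm of a standard Gaussian vector in $\mathbb F^l$. By Lemma A.1, it lies outside $[(1-5\epsilon)l,(1+5\epsilon)l]$ with probability at most $2e^{-25\beta k/8}$. Lemma A.2 with $\delta=1/2$ gives

$$
(1-10\epsilon)\,l\,I\preceq LL^*\preceq(1+10\epsilon)\,l\,I,
\tag{3.4}
$$

except with probability $2(3e^{-25/8})^{\beta k}\le2e^{-2k}$.

**Step 3: the tail.** For a fixed unit vector $x$, the number $x^*F^*Fx$ is the squared distance from $W^{1/2}H_1x$ to $\operatorname{Range}(W^{1/2}H_2)$. This is the variable $Z$ of Lemma A.3 with $d=l-k+1$, where $0.99\,l\le d\le\min(l,r-k)$. Take $z=e^{3\epsilon}$ and $t=2\sqrt l$ in that lemma. Since $Z\ge0$,

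$$
\mathbb P\Big(x^*F^*Fx\notin\big[\max(0,1-3\rho),\,e^{3\epsilon}\big]\Big)
\le e^{-3\beta\epsilon d/2}+e^{-\beta l/2}\le2e^{-1.4\,\beta\epsilon l}.
$$

Apply Lemma A.2 with $\delta=\epsilon$, for which $(1+1/\epsilon)^{\beta k}\le e^{\beta k/\epsilon}=e^{\beta\epsilon l}$. The interval has length less than $2$, and $e^{3\epsilon}+4\epsilon^2\le1+3\epsilon+13\epsilon^2\le1+4\epsilon$. Therefore

$$
(1-3\rho-4\epsilon^2)\,I\preceq F^*F\preceq(1+4\epsilon)\,I,
\tag{3.5}
$$

except with probability $2e^{-0.4\,\epsilon l}\le2e^{-5k}$.

**Conclusion.** The matrix $L$ does not depend on $p$. Thus (3.4) and (3.5) hold for both values of $p$, except with probability $2e^{-2k}+4e^{-5k}\le e^{-k}$. Substitute them into (3.3) and use $\sin\theta=(1+\cot^2\theta)^{-1/2}$. The upper bound (3.1) follows from $(1-10\epsilon)/(1+4\epsilon)\ge1-14\epsilon$. If $4\rho<1$, then $1-3\rho>1/4$, and the lower bound (3.2) follows from

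$$
\frac{1+10\epsilon}{1-3\rho-4\epsilon^2}\le\frac{1+10\epsilon}{(1-3\rho)(1-16\epsilon^2)}\le\frac{1+14\epsilon}{1-4\rho}.\qquad\blacksquare
$$

**Remark 3.2 (Comparison with the original proof).** Let $G_2$ consist of the last $r-k$ rows of $G$. The proof in [4] expresses the angles through $(G_2^*WG_2)^{-1}$ by the Woodbury identity and then asserts

$$
(1-\epsilon_2)I_l\preceq G_2^*WG_2\preceq(1+\epsilon_2)I_l.
\tag{3.6}
$$

This rests on a weighted covariance lemma [4, Lem. A.1], argued from Bernstein's inequality and a net. Its constants require $l>20736\,k$ and $\eta>20736\,l$ for distortions below one, so Theorem 3.1 covers that whole range. Our proof never estimates the spectrum of $G_2^*WG_2$. For the upper bound, the only property of the weights that matters is $\operatorname{tr}W=1$.

## 4. The Role of the Effective Rank

The first example shows that no sharper concentration theorem could supply (3.6).

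**Example 4.1 (The tail Gram matrix need not concentrate).** Fix an integer $c$, as large as desired, and put $N=cl$ and $p=2q+1$. Let $\sigma_{k+1}^{2p}=\sqrt N$, followed by $N$ singular values equal to $1$. Then $\tau_p=N+\sqrt N\le2N$ and $\eta_p=\tau_p^2/(2N)\ge cl/2$.

By Lemma A.1, the first row $g$ of $G_2$ has $\|g\|^2\ge l/2$ with probability at least $1-2e^{-l/32}$. On this event,

$$
\|G_2^*WG_2\|\ge\frac{\sqrt N}{\tau_p}\|g\|^2\ge\frac14\sqrt{\frac lc},
$$

which is unbounded as $l\to\infty$. So (3.6), and with it the covariance lemma of [4], fails as stated. The proof of that lemma restricts the deviation to the subgaussian range of Bernstein's inequality, and this restriction is missing from its statement. Theorem 3.1 applies to these spectra.

The second example explains why (3.2) uses $\eta_p$.

**Example 4.2 (The right lower bound needs its own effective rank).** Fix $k$, $q$, and $l>196(k+1)$. Let $\sigma_1=\dots=\sigma_k=2$ and $\sigma_{k+1}=1$, followed by $N$ singular values equal to $s=N^{-1/(4q+3)}$. As $N\to\infty$,

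$$
\eta_{2q+1}=\frac{(1+1/s)^2}{1+s^{4q+1}}\to\infty,\qquad \tau_{2q+2}=1+s\to1.
$$

With $\eta=\eta_{2q+1}$, the lower bound in (1.1) would therefore keep $\sin\angle_i(V_k,\widehat V_l)$ bounded away from zero.

Now apply (3.1) with target rank $k+1$ and $p=2q+2$, for which the tail mass is $s$. With probability at least $1-e^{-k-1}$, every unit vector of $\operatorname{Range}(V_{k+1})$ lies within $O(\sqrt s)$ of $\operatorname{Range}(\widehat V_l)$. In particular, $\sin\angle_i(V_k,\widehat V_l)=O(\sqrt s)$ for all $i\in[k]$. For large $N$, that reading of the lower bound thus fails with probability at least $1-e^{-k-1}$.

## 5. Discussion, Limitations, and Future Directions

Once the oversampling columns are projected away, the space-agnostic bounds reduce to the length of one Gaussian vector and the distance from another to a random subspace. The upper bounds then hold for every spectrum, and they are asymptotically tight when $k\ll l\ll\eta_p$.

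We chose the constants for ease of checking. They do not account for the accuracy reported in [4] at $l=1.6\,k$. The proof also uses rotational invariance, both in Step 1 and in Lemma A.3. An extension to sparse or trigonometric sketches would need substitutes in both places.

## Appendix A. Technical Lemmas

**Lemma A.1 (Chi-square tails).** *Let $g\in\mathbb F^N$ be standard Gaussian, and let $C\succeq0$ satisfy $\|C\|_F\le v$, where $v>0$. Then*

$$
\mathbb P\big(g^*Cg<\operatorname{tr}C-tv\big)\le e^{-\beta t^2/8}\quad(t>0),
$$

$$
\mathbb P\big(\big|\|g\|^2-N\big|>tN\big)\le2e^{-\beta Nt^2/8}\quad(0<t\le1).
$$

*Proof.* We may take $C$ diagonal. For every real $s\le1/4$,

$$
\mathbb E\,e^{\beta s(|g_j|^2-1)}=e^{-\beta s}(1-2s)^{-\beta/2}\le e^{2\beta s^2}.
$$

Multiply over $j$ and apply Markov's inequality, with $s=-tC_{jj}/(4v)$ for the first bound and $s=\pm t/4$ for the second. $\blacksquare$

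**Lemma A.2 (From one direction to all).** *Let $M\in\mathbb F^{k\times k}$ be a random Hermitian matrix with $\mathbb P(x^*Mx\notin[a,b])\le\gamma$ for each fixed unit vector $x$, and let $0<\delta\le1/2$. Except with probability $(1+1/\delta)^{\beta k}\gamma$, every eigenvalue of $M$ lies within $2\delta^2(b-a)$ of $[a,b]$.*

*Proof.* Subtract a multiple of $I$ so that $[a,b]=[-h,h]$. The bad event is then $\|M\|>(1+4\delta^2)h$. Draw $y$ uniformly from the unit ball of $\mathbb F^k$, independently of $M$, and put $x=y/\|y\|$.

Given $M$, let $u$ be a unit eigenvector for an eigenvalue of largest modulus. The condition $\|(1+\delta)y-u\|\le\delta$ describes a ball of radius $\delta/(1+\delta)$ inside the unit ball, so it has probability $(1+1/\delta)^{-\beta k}$. It places $u$ within $\delta$ of the line through $x$. Hence $|u^*x|^2\ge1-\delta^2$, and

$$
|x^*Mx|\ge\big(2|u^*x|^2-1\big)\|M\|\ge(1-2\delta^2)\|M\|\ge\frac{\|M\|}{1+4\delta^2}.
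$$

On the bad event this exceeds $h$. Therefore $(1+1/\delta)^{-\beta k}\,\mathbb P(\text{bad})\le\mathbb P(|x^*Mx|>h)\le\gamma$. $\blacksquare$

**Lemma A.3 (Distance to a Gaussian span).** *Let $W\in\mathbb F^{N\times N}$ be positive definite with $\operatorname{tr}W=1$, and let $d\le N$. For independent standard Gaussian vectors $g_1,\dots,g_d$, put $y_j=W^{1/2}g_j$, and let $Z$ be the squared distance from $y_1$ to $\operatorname{span}(y_2,\dots,y_d)$. Then, for all $z,t>0$,*

$$
\mathbb P(Z>z)\le z^{-\beta d/2},\qquad
\mathbb P\big(Z<1-(\sqrt d+t)\|W\|_F\big)\le e^{-\beta t^2/8}.
$$

*Proof.* The Gram matrix $S$ of $y_1,\dots,y_d$ is almost surely invertible, and the Schur complement formula gives $Z=1/(S^{-1})_{11}$. The law of $S$ is invariant under unitary conjugation. Hence $Z$ has the law of $1/(x^*S^{-1}x)$, where $x$ is an independent uniform unit vector in $\mathbb F^d$.

This is the squared radius, in the direction $x$, of the ellipsoid $S^{1/2}\mathbb B$, where $\mathbb B$ is the unit ball of $\mathbb F^d$. Polar coordinates, followed by Hadamard's inequality and independence, give

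$$
\mathbb E\,Z^{\beta d/2}
=\mathbb E\,\frac{\operatorname{vol}(S^{1/2}\mathbb B)}{\operatorname{vol}(\mathbb B)}
=\mathbb E\,(\det S)^{\beta/2}
\le\prod_{j=1}^d\mathbb E\|y_j\|^\beta\le1,
$$

since $\mathbb E\|y_j\|^2=1$ and $\beta\le2$. Markov's inequality gives the first bound.

For the second, condition on $y_2,\dots,y_d$, and let $P$ be the orthogonal projector onto their span. Then $Z=g_1^*Cg_1$ with $C=W^{1/2}(I-P)W^{1/2}$. Since $0\preceq C\preceq W$, we have $\|C\|_F\le\|W\|_F$. By the Cauchy–Schwarz inequality,

$$
\operatorname{tr}C=1-\operatorname{tr}(PW)\ge1-\sqrt d\,\|W\|_F .
$$

Apply Lemma A.1 with $v=\|W\|_F$. $\blacksquare$
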